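# A sharp step size threshold for random reshuffling to beat sampling with replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which step sizes random reshuffling converges at least as fast as sampling with replacement on *every* least squares problem. For the mean error, this comparison is the matrix arithmetic–geometric mean inequality of Recht and Ré, which is false in general. With $n$ mini-batches, smoothness $L$, strong convexity $\mu$ and step size $\eta$, we prove the inequality whenever $n\eta^2\mu(L-\mu)\le v<\pi^2$ and $\eta L$ is below a constant depending only on $v$. The threshold $\pi^2$ is optimal. It follows that the best conditioning constant in the inequality between reshuffling and gradient descent posed by Yun, Sra and Jadbabaie is $(2\pi+o(1))/\sqrt n$. For the mean squared error we prove the comparison below $\pi^2/3$, which covers all problems with linearly independent samples at step sizes of order $1/L$. We also treat full steps under a leverage condition, with an application to coordinate descent.

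## 1 Introduction

A stochastic gradient method must choose the order in which it reads the data. Most analyses assume that mini-batches are drawn independently, while most implementations use *random reshuffling* (RR), which visits every mini-batch once per epoch in a fresh random order. Reshuffling is usually faster in experiments. One would like to know when this advantage is guaranteed on the particular problem being solved.

For least squares, Recht and Ré [RR12] reduced the question to a matrix inequality. For positive semidefinite $A_1,\dots,A_n$, write

$$S(A)=\frac1{n!}\sum_{\tau}A_{\tau(n)}\cdots A_{\tau(1)},\qquad \bar A=\frac1n\sum_{k=1}^nA_k,$$

where $\tau$ ranges over permutations. For a full epoch, their conjecture states that

$$\|S(A)\|\le\|\bar A\|^n \tag{1.1}$$

in the spectral norm. It was refuted by Lai and Lim [LL20] and by De Sa [DeS20].

The matrices arising from small gradient steps are close to the identity. Yun, Sra and Jadbabaie [YSJ21] therefore asked whether (1.1) holds when $(1-b)I\preceq A_k\preceq I$ for sufficiently small $b$. Peng [Pen26] proved this for $b$ of order $n^{-2}$. At that scale, an entire epoch removes only an $O(1/n)$ fraction of the error. In this paper we find the true range of the inequality for small steps, including its leading constant.

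**Contributions.** We establish the following results.

- **A sharp threshold.** With $a=1-\|\bar A\|$ and $b$ small, (1.1) is governed by $na(b-a)$, and the critical value is $\pi^2$ (Theorems 3.3 and 3.4). The optimal constant in the question of [YSJ21] is asymptotic to $2\pi/\sqrt n$ (Corollary 3.5).

- **Strict improvement on each instance.** Outside one degenerate case, RR has a strictly better mean-square rate than sampling with replacement for small steps with $n\eta^2\mu(L-\mu)$ below $\pi^2/3$. This constant is optimal within a factor of three (Corollary 3.6). For linearly independent samples, $\eta\le c/L$ suffices, with $c$ an absolute constant (Corollary 3.7).

- **Full steps.** The comparisons extend to $\eta=1/L$ when $n\eta\mu$ is bounded and every mini-batch has small ridge leverage (Theorem 3.8). In particular, random permutations strictly accelerate coordinate descent on every quadratic with small ridge leverage scores (Corollary 3.9).

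### 1.1 Related works

**Matrix mean inequalities.** Inequality (1.1) holds for two matrices [RR12] and for three [Zha18], and fails for five [LL20]. The recent preprint [Why26] also studies small steps and identifies a matrix variance as the leading-order effect of reshuffling. Our sufficient condition matches a counterexample, so its constant cannot be improved in the small-step limit. That counterexample is a rescaling of De Sa's construction [DeS20], to which we add one term in order to treat second moments.

**Convergence of reshuffling.** Complexity bounds for RR are proved in [GOP21, MKR20, Liu26], among many others. A comparison of bounds over a function class does not decide which method is faster on a given function. Lok, Sonthalia and Rebrova [LSR24] describe the mean RR iterate for least squares exactly, through a symmetric non-commutative polynomial $Z$. In our notation $S(A)=I-n\eta Z$. We use this description and their expansion of the polynomial into words with distinct letters.

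**Coordinate descent.** Random permutations are analyzed in [LW19, SLY20, Tig26]. Kim, Lee and Yun [KLY25] proved that they beat independent sampling on each member of a permutation-invariant class of quadratics. They conjectured a rate bound that would extend the comparison to all positive definite quadratics. We prove the comparison for a class with no symmetry assumption, but we do not settle their conjecture.

## 2 Model

Consider $n\ge2$ mini-batch losses $\frac12\|y_k-M_kx\|^2$ on $\mathbb R^d$, with Hessians $W_k=M_k^{\mathsf T}M_k\preceq LI$. Let $W=\frac1n\sum_kW_k$. Gradient steps move only within the range of $W$. We restrict to that subspace, so that $\mu:=\lambda_{\min}(W)>0$.

A step of size $0<\eta\le1/L$ on mini-batch $k$ multiplies the difference of two iterates by

$$A_k=I-\eta W_k.$$

An epoch consists of $n$ steps. RR uses an independent uniform permutation in each epoch, while SGD draws every index independently and uniformly. Let $P_T$ be the product of the matrices used in $T$ epochs. If the data can be interpolated, $P_T$ maps the initial error to the final error. In general, it describes how the initialization is forgotten. The *mean rate* and the *mean-square rate* are

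$$\rho_1=\lim_{T\to\infty}\|\mathbb E P_T\|^{1/T},\qquad \rho_2=\lim_{T\to\infty}\big(\mathbb E\|P_T\|_F^2\big)^{1/T}.$$

Reversing permutations shows that $S(A)$ is symmetric. Hence

$$\rho_1^{\rm RR}=\|S(A)\|,\qquad \rho_1^{\rm SGD}=\|\bar A\|^n=(1-\eta\mu)^n. \tag{2.1}$$

The second quantity is also the rate of $n$ steps of full-batch gradient descent. Since

$$\|\mathbb E[P_T\otimes P_T]\|\le\mathbb E\|P_T\|_F^2\le d\,\|\mathbb E[P_T\otimes P_T]\|,$$

the mean-square rates are the two sides of (1.1) for the family $A_k\otimes A_k$.

We call the problem *degenerate* if some $u\neq0$ satisfies $W_ku=\mu u$ for every $k$. The sampling order has no effect in such a direction.

**Outline.** Section 3 begins with a linearization of $S(A)$. Section 3.1 gives the results for small steps and Section 3.2 those for full steps. All proofs are in the appendices.

## 3 Analysis of the reshuffled product

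We represent the average of $n!$ products as one block of a single matrix exponential. Let $\mathcal F$ be the Euclidean space of families $w=(w_U)_{U\subseteq[n]}$ with $w_U\in\mathbb R^d$. The components with $|U|=\ell$ form *level* $\ell$, denoted by $w_\ell$. We identify $\mathbb R^d$ with level zero, and we let $d\times d$ matrices act on $\mathcal F$ componentwise.

Given symmetric matrices $X_1,\dots,X_n$, put $X=\sum_kX_k$ and

$$(\mathcal Bw)_U=\sum_{j\in U}X_jw_{U\setminus j},\qquad (\mathcal Rw)_U=\sum_{j\in U}X_jw_U,\qquad \mathcal H=X-2\mathcal R+\mathcal B-\mathcal B^{\mathsf T}.$$

Thus $\mathcal B$ raises the level by one and $\mathcal R$ preserves it.

**Lemma 3.1.** *The level-zero block of $e^{-\mathcal H}$ is $S(I-X_1,\dots,I-X_n)$.*

The proof is in Appendix A.1. After normalizing so that $\|\bar A\|=1$, we have $X\succeq0$, and this part of $\mathcal H$ is dissipative. The skew-symmetric part $\mathcal B-\mathcal B^{\mathsf T}$ generates a rotation. Only $\mathcal R$ can increase the norm, and it vanishes on level zero.

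**Example 3.2 (Two mini-batches).** For $n=2$,

$$S(A)=\bar A^2-\tfrac14(A_1-A_2)^2.$$

Reshuffling subtracts a variance term. In the linearization, this is the loss caused by rotating out of level zero. A violation of (1.1) with small steps requires the rotation to come almost all the way back, and the threshold below measures how soon that can happen.

### 3.1 Small step sizes

**Theorem 3.3.** *For every $0<v<\pi^2$ there is $b_0(v)>0$ with the following property, for all $n$ and $d$. Suppose that $(1-b)I\preceq A_k\preceq I$ for every $k$, and let $a=1-\|\bar A\|$. If*

$$b\le b_0(v)\qquad\text{and}\qquad na(b-a)\le v,$$

*then $\|S(A)\|\le\|\bar A\|^n$. The inequality is strict unless some $u\ne0$ satisfies $A_ku=\|\bar A\|u$ for every $k$.*

The proof is in Appendix A.2. The product $nb$ may be arbitrarily large, so the result does not come from truncating an expansion in the step size. We show instead that a violating eigenvector would give an almost closed orbit of a rotation, and that the rotation is too slow to have one. We have not optimized $b_0(v)$, and the value supplied by the proof is very small.

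**Theorem 3.4.** *For every $v>\pi^2$ and $b_0>0$ there are $n$ and positive definite matrices $(1-b)I\preceq A_k\preceq I$, with $b\le b_0$ and $na(b-a)\le v$, such that (1.1) fails both for $(A_k)$ and for $(A_k\otimes A_k)$.*

Let $b_n^*$ be the supremum of those $b\le1$ for which (1.1) holds, in every dimension, for all $n$-tuples with $(1-b)I\preceq A_k\preceq I$.

**Corollary 3.5 (Optimal conditioning constant).** *As $n\to\infty$, $\sqrt n\,b_n^*\to2\pi$.*

Both statements are proved in Appendix A.3.

#### 3.1.1 Comparison with sampling with replacement

In the model of Section 2 we have $b=\eta L$ and $a=\eta\mu$.

**Corollary 3.6.** *Suppose that $n\eta^2\mu(L-\mu)\le v$, and that $\eta L$ is at most a sufficiently small constant depending only on $v$.*

1. *If $v<\pi^2$, then $\rho_1^{\rm RR}\le\rho_1^{\rm SGD}$.*
2. *If $v<\pi^2/3$, then $\rho_2^{\rm RR}\le\rho_2^{\rm SGD}$.*

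*Both inequalities are strict unless the problem is degenerate. For every $v>\pi^2$, both can fail with $\eta L$ arbitrarily small.*

In terms of the condition number, RR wins for step sizes up to order $L^{-1}\min\{1,\sqrt{L/(n\mu)}\}$. In overparameterized problems the second restriction disappears.

**Corollary 3.7 (Overparameterized regression).** *There is an absolute constant $c>0$ such that the following holds. If the rows of $M_1,\dots,M_n$ are jointly linearly independent and $0<\eta\le c/L$, then $\rho_1^{\rm RR}<\rho_1^{\rm SGD}$ and $\rho_2^{\rm RR}<\rho_2^{\rm SGD}$.*

The proofs are in Appendix B.

### 3.2 Full step sizes

Exact coordinate descent and the Kaczmarz method apply orthogonal projections, so $b=1$. We can allow such steps when each is small relative to their sum.

**Theorem 3.8.** *For every $\Lambda>0$ there is $\varepsilon_0(\Lambda)>0$ with the following property. Let $A_k=I-H_k$ with $0\preceq H_k\preceq I$, and put $H=\sum_kH_k$. If*

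$$\lambda_{\min}(H)\le\Lambda\qquad\text{and}\qquad H_k\preceq\varepsilon_0(\Lambda)\,(I+H)\quad\text{for every }k,$$

*then the conclusions of Theorem 3.3 hold.*

The proof is in Appendix A.4. Appendix B shows that both hypotheses pass to the family $A_k\otimes A_k$ with a loss of a factor of two, so the theorem also compares mean-square rates.

**Corollary 3.9 (Coordinate descent).** *There is an absolute constant $c>0$ such that the following holds. Let $G\succ0$ be an $n\times n$ matrix with unit diagonal and*

$$\max_k\,[G(I+G)^{-1}]_{kk}\le c.$$

*Then exact coordinate descent on $\frac12x^{\mathsf T}Gx$ has strictly smaller mean and mean-square rates with random permutations than with independent uniform sampling.*

**Remark 3.10.** Let $G=\zeta I+(1-\zeta)G_0$, where $G_0$ is a correlation matrix and $0<\zeta<1$. If $Q$ projects onto the range of $G_0$, then $G(I+G)^{-1}\preceq\zeta I+Q$. The corollary therefore applies whenever $\zeta+\max_kQ_{kk}\le c$. The permutation-invariant Hessians in [KLY25] correspond to $G_0=\mathbf 1\mathbf 1^{\mathsf T}$, for which $Q_{kk}=1/n$.

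## 4 Conclusion

For small steps, the full-epoch Recht–Ré inequality holds up to the threshold $n\eta^2\mu(L-\mu)=\pi^2$ and can fail beyond it. This determines the optimal conditioning constant asymptotically, and it shows that reshuffling is strictly faster on overparameterized least squares problems at step sizes of order $1/L$.

Several questions remain. The mean-square threshold lies in $[\pi^2/3,\pi^2]$, and we do not know its value. It would be useful to have numerically reasonable values of $b_0$ and $\varepsilon_0$. Finally, our argument does not cover coordinate descent with large leverage scores.

## References

[BD00] R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 2000.

[DeS20] C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.

[GOP21] M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 2021.

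[KLY25] D. Kim, J. Lee and C. Yun. Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. *ICML*, 2025.

[LL20] Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.

[LW19] C.-P. Lee and S. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA Journal of Numerical Analysis*, 2019.

[Liu26] Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

[LSR24] J. Lok, R. Sonthalia and E. Rebrova. Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression. arXiv:2406.03696, 2024.

[MT45] L. Mandelstam and I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. *Journal of Physics (USSR)*, 1945.

[MKR20] K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.

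[Pen26] B. Peng. A resolution of the SS–RS–GD inequalities. Preprint, 2026.

[RR12] B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.

[SLY20] R. Sun, Z.-Q. Luo and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. *Mathematics of Operations Research*, 2020.

[Tig26] Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.

[Why26] Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

[YSJ21] C. Yun, S. Sra and A. Jadbabaie. Open problem: can single-shuffle SGD be better than reshuffling SGD and GD? *COLT*, 2021.

[Zha18] T. Zhang. A note on the matrix arithmetic-geometric mean inequality. *Electronic Journal of Linear Algebra*, 2018.

# Appendices

- Appendix A proves the matrix inequalities and constructs the counterexamples.
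- Appendix B derives the statements about least squares and coordinate descent.

Time integrals are over $[0,1]$ unless stated otherwise, and $\|z\|_D^2=\langle z,Dz\rangle$.

## A Technical proofs for the matrix inequalities

### A.1 Proof of Lemma 3.1 and a common reduction

We use the standard device of enforcing distinct indices with commuting nilpotent variables. Separating the cases $j\in U$ and $j\notin U$ shows that

$$(\mathcal Hw)_U=\sum_{j=1}^nX_j\,(w_{U\setminus j}-w_{U\cup j}). \tag{A.1}$$

Identify $\mathcal F$ with $\mathbb R^d\otimes(\mathbb R^2)^{\otimes n}$. Then $\mathcal H=\sum_jX_j\otimes N_j$, where $N_j$ acts on the $j$th factor as $\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$. The $N_j$ commute and square to zero, and the upper left entry of this matrix is $1$. The level-zero block of $e^{-\mathcal H}$ is therefore

$$\sum_{r=0}^n\frac{(-1)^r}{r!}\sum_{j_1,\dots,j_r\text{ distinct}}X_{j_1}\cdots X_{j_r}.$$

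This is also the expansion of $S(I-X_1,\dots,I-X_n)$, because $r$ given indices appear in a given relative order with probability $1/r!$. ∎

**Reduction.** Let $0\preceq A_k\preceq I$ and $a=1-\|\bar A\|<1$. Set

$$X_k=I-\frac{A_k}{1-a}.$$

Then $X\succeq0$ and $S(A)=\|\bar A\|^n\,S(I-X_1,\dots,I-X_n)$.

Call an eigenpair $(\varrho,u)$ of $S(I-X_1,\dots,I-X_n)$ *critical* if $|\varrho|\ge1$. Call it *trivial* if $X_ku=0$ for every $k$, in which case $\varrho=1$. The conclusions of Theorem 3.3 hold if every critical pair is trivial.

Fix a critical pair and write $\varrho=se^\gamma$, with sign $s\in\{-1,1\}$ and $\gamma\ge0$. Put $D=X+\gamma I\succeq0$ and $w(t)=e^{-t(\mathcal H+\gamma I)}u$. Then

$$w_\ell'=-Dw_\ell+2\mathcal Rw_\ell-\mathcal Bw_{\ell-1}+\mathcal B^{\mathsf T}w_{\ell+1}, \tag{A.2}$$

with $w_{-1}=w_{n+1}=0$. By Lemma 3.1,

$$w_0(0)=u,\qquad w_0(1)=su,\qquad w_\ell(0)=0\quad(\ell\ge1). \tag{A.3}$$

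Since $w_1'(0)=-(X_ku)_k$, it suffices to prove that $w_1\equiv0$.

### A.2 Proof of Theorem 3.3

**Proposition A.1.** *Suppose that $X\succeq0$ and*

$$\|X_k\|\le\delta\quad\text{for every }k,\qquad \sum_kX_k^2\preceq\delta X+\sigma^2I.$$

*Let $\delta$ be sufficiently small in terms of $\sigma$ alone. If $\sigma^2<4\pi^2/3$, every critical pair of sign $+1$ is trivial. If $\sigma^2<\pi^2$, every critical pair is trivial.*

*Proof.* We may assume $\delta\le1/24$. As $\sigma$ is bounded, the constants $C$ below are absolute.

For $z$ on level $\ell$, the triangle inequality and Cauchy–Schwarz give

$$\|\mathcal Rz\|\le\delta\ell\|z\|,\qquad \|\mathcal Bz\|^2\le(\ell+1)\sum_{U,j}\|X_jz_U\|^2\le(\ell+1)\big(\delta\|z\|_D^2+\sigma^2\|z\|^2\big). \tag{A.4}$$

Define $\kappa^2=\int\|w_1\|^2$ and $\Delta=\int\|w\|_D^2$. Our goal is $\kappa=0$.

**Step 1: the higher levels are controlled by level one.** Let $\theta(t)=3-t\in[2,3]$ and $F=\sum_{\ell\ge2}\theta^\ell\|w_\ell\|^2$. Differentiate $F$ using (A.2). For each $\ell\ge2$, the term $\langle\mathcal Bw_{\ell-1},w_\ell\rangle$ appears with a coefficient of absolute value at most $2\theta^\ell$. By (A.4),

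$$2|\langle\mathcal Bw_{\ell-1},w_\ell\rangle|\le\frac\ell6\|w_\ell\|^2+6\big(\delta\|w_{\ell-1}\|_D^2+\sigma^2\|w_{\ell-1}\|^2\big).$$

Since $\theta'/\theta\le-1/3$ and $\theta\le3$,

$$F'\le\sum_{\ell\ge2}\theta^\ell\Big[\big(4\delta-\tfrac16\big)\ell\|w_\ell\|^2-(2-18\delta)\|w_\ell\|_D^2\Big]+18\sigma^2F+54\big(\delta\|w_1\|_D^2+\sigma^2\|w_1\|^2\big).$$

The bracket is at most $-\|w_\ell\|_D^2$. As $F(0)=0$, Grönwall's inequality yields

$$\sum_{\ell\ge2}2^\ell\int\big(\|w_\ell\|^2+\|w_\ell\|_D^2\big)\le C(\kappa^2+\delta\Delta). \tag{A.5}$$

**Step 2: almost nothing is dissipated.** Skew-symmetry of $\mathcal B-\mathcal B^{\mathsf T}$ gives

$$(\|w\|^2)'=-2\|w\|_D^2+4\langle w,\mathcal Rw\rangle.$$

By (A.3), $\|w_0(1)\|=\|w(0)\|$. Integrating and applying (A.5), we obtain

$$\sum_{\ell\ge1}\|w_\ell(1)\|^2+2\Delta\le4\delta\sum_{\ell\ge1}\ell\int\|w_\ell\|^2\le C\delta(\kappa^2+\delta\Delta).$$

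For small $\delta$ we can absorb the last term, so that

$$\sum_{\ell\ge1}\|w_\ell(1)\|^2+\Delta\le C\delta\kappa^2. \tag{A.6}$$

In particular, the right side of (A.5) is at most $C\kappa^2$.

**Step 3: the trajectory is close to a rotation.** Let $\Pi$ be the spectral projector of $D$ for the interval $[0,1]$, and let $\Pi^\perp=I-\Pi$. For every $z$,

$$\|\Pi z\|_D\le\|z\|,\qquad \|D\Pi z\|\le\|z\|_D,\qquad \|\Pi^\perp z\|\le\|\Pi^\perp z\|_D\le\|z\|_D.$$

Put $\bar\sigma^2=\sigma^2+\delta$. For $z$ on level $\ell$, (A.4) implies

$$\|\mathcal B\Pi z\|^2\le(\ell+1)\bar\sigma^2\|z\|^2,\qquad \|\Pi\mathcal B^{\mathsf T}z\|^2\le\ell\bar\sigma^2\|z\|^2,\qquad \|\mathcal B\Pi^\perp z\|^2\le(\ell+1)\bar\sigma^2\|z\|_D^2. \tag{A.7}$$

The middle bound is the adjoint of the first bound on level $\ell-1$.

Let $\mathcal K=\Pi(\mathcal B-\mathcal B^{\mathsf T})\Pi$, which is skew-symmetric. Then $(\Pi w)'=-\mathcal K\Pi w+r$, where

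$$r=-D\Pi w+2\Pi\mathcal Rw-\Pi(\mathcal B-\mathcal B^{\mathsf T})\Pi^\perp w.$$

By (A.4) and (A.7),

$$\|r\|^2\le C\sum_\ell\big[(\ell+1)\|w_\ell\|_D^2+\delta^2\ell^2\|w_\ell\|^2\big].$$

The second part integrates to at most $C\delta^2\kappa^2$ by (A.5). For the first part, Cauchy–Schwarz, (A.5) and (A.6) give

$$\sum_\ell(\ell+1)\int\|w_\ell\|_D^2\le\Delta^{1/2}\Big(\sum_\ell(\ell+1)^2\int\|w_\ell\|_D^2\Big)^{1/2}\le C\delta^{1/2}\kappa^2.$$

Let $y=\Pi u$, a vector on level zero. Since $e^{-t\mathcal K}$ is orthogonal, variation of constants gives

$$\sup_{t\in[0,1]}\|\Pi w(t)-e^{-t\mathcal K}y\|\le\int\|r\|\le C\delta^{1/4}\kappa. \tag{A.8}$$

Moreover, $\|e^{-t\mathcal K}y-y\|\le\|\mathcal Ky\|$ for $t\le1$. Therefore

$$\|w_1(t)\|\le\|w(t)-y\|\le\|w(t)\|_D+C\delta^{1/4}\kappa+\|\mathcal Ky\|.$$

Taking the $L^2$ norm in time and using (A.6), we find $\kappa\le2\|\mathcal Ky\|$ for small $\delta$. At $t=1$, (A.3), (A.6) and (A.8) now give

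$$\|e^{-\mathcal K}y-sy\|\le C\delta^{1/4}\|\mathcal Ky\|. \tag{A.9}$$

It remains to show that $\mathcal Ky=0$.

**Step 4: the rotation is too slow.** This is a speed-limit argument in the spirit of [MT45]. The vector $\mathcal Ky$ lies on level one, and $\mathcal K^2y$ lies on levels zero and two. By (A.7),

$$\|\mathcal Ky\|\le\bar\sigma\|y\|,\qquad \|\mathcal K^2y\|\le\sqrt3\,\bar\sigma\|\mathcal Ky\|. \tag{A.10}$$

For every real $\omega$,

$$|\omega|\le|e^{i\omega}-1|+\frac{\omega^2}{2\pi},\qquad 2\le|e^{i\omega}+1|+\frac{2|\omega|}{\pi}.$$

These follow from $\sin x\ge x(1-x/\pi)$ on $[0,\pi]$ and $\cos x\ge1-2x/\pi$ on $[0,\pi/2]$. We apply them to the eigenvalues $i\omega$ of $-\mathcal K$, and use the triangle inequality in $L^2$ of the spectral measure of $y$.

If $s=1$, the first inequality, together with (A.9) and (A.10), gives

$$\|\mathcal Ky\|\le\|e^{-\mathcal K}y-y\|+\frac{\|\mathcal K^2y\|}{2\pi}\le\Big(C\delta^{1/4}+\frac{\sqrt3\,\bar\sigma}{2\pi}\Big)\|\mathcal Ky\|.$$

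When $\sigma^2<4\pi^2/3$ and $\delta$ is small, the factor is less than one. Hence $\mathcal Ky=0$.

If $s=-1$, the second inequality gives

$$2\|y\|\le\|e^{-\mathcal K}y+y\|+\frac2\pi\|\mathcal Ky\|\le\Big(C\delta^{1/4}+\frac2\pi\Big)\bar\sigma\|y\|.$$

When $\sigma^2<\pi^2$ and $\delta$ is small, this forces $y=0$. In both cases $\kappa=0$. ∎

*Proof of Theorem 3.3.* We have $0\le a\le b$, and the spectrum of $X_k$ lies in $\big[-\frac a{1-a},\frac{b-a}{1-a}\big]$. As in the Bhatia–Davis inequality [BD00], expand the relation $\big(X_k+\frac a{1-a}I\big)\big(\frac{b-a}{1-a}I-X_k\big)\succeq0$ and sum over $k$. Since $X\succeq0$,

$$\sum_kX_k^2\preceq\frac{b-2a}{1-a}X+\frac{na(b-a)}{(1-a)^2}I\preceq\frac b{1-b}X+\frac{na(b-a)}{(1-b)^2}I. \tag{A.11}$$

Fix $\sigma^2\in(v,\pi^2)$. For small $b$, Proposition A.1 applies with $\delta=b/(1-b)$. ∎

### A.3 Proofs of Theorem 3.4 and Corollary 3.5

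Let $e\in\mathbb R^n$ be a unit vector. Let $g_1,\dots,g_n\in e^\perp$ be the unit vertices of a regular simplex, so that $\sum_kg_k=0$ and $\langle g_j,g_k\rangle=-1/(n-1)$ for $j\ne k$. For $\omega>0$ and $0\le\beta<1$, set

$$X_k=\epsilon\,(eg_k^{\mathsf T}+g_ke^{\mathsf T})+\beta\,g_kg_k^{\mathsf T},\qquad \epsilon=\frac{\omega}{\sqrt{n-1}}.$$

The case $\beta=0$ is a rescaling of the example in [DeS20]. We have $X=\beta\sum_kg_kg_k^{\mathsf T}\succeq0$ and $Xe=0$.

The nonzero eigenvalues $x_-<0<x_+$ of $X_k$ satisfy $x_++x_-=\beta$ and $x_+x_-=-\epsilon^2$. When $x_+<1$, the matrices $A_k=(I-X_k)/(1-x_-)$ are positive definite and have parameters

$$a=\frac{-x_-}{1-x_-},\qquad b=\frac{x_+-x_-}{1-x_-},\qquad na(b-a)\le n\epsilon^2. \tag{A.12}$$

Since (1.1) is homogeneous, we may test it on the matrices $I-X_k$, whose average has norm one.

Write $X_k=V_kNV_k^{\mathsf T}$, with $V_k=[e,\ g_k]$ and $N=\left(\begin{smallmatrix}0&\epsilon\\\epsilon&\beta\end{smallmatrix}\right)$. For $j\ne k$, we have $V_j^{\mathsf T}V_k=\Gamma:=\operatorname{diag}(1,-\frac1{n-1})$. Thus $e^{\mathsf T}X_{j_1}\cdots X_{j_r}e=[(N\Gamma)^r]_{11}$ for distinct indices. Expanding the product and conjugating by a diagonal matrix, we obtain, for every permutation $\tau$,

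$$e^{\mathsf T}(I-X_{\tau(n)})\cdots(I-X_{\tau(1)})e=\Big[\Big(I+\frac{J}{n-1}\Big)^n\Big]_{11},\qquad J=\begin{pmatrix}0&\omega\\-\omega&\beta\end{pmatrix}. \tag{A.13}$$

*Proof of Theorem 3.4.* Fix $0<\beta<\min\{b_0,1\}$ such that $\omega^2:=\pi^2+\beta^2/4<v$. By (A.12), $b\le b_0$ and $na(b-a)\le v$ for large $n$.

The eigenvalues of $J$ are $\beta/2\pm i\pi$, so (A.13) tends to $-\exp(\beta/2)$. Hence (1.1) fails for large $n$.

For the tensor squares, testing on $e\otimes e$ shows that the left side of (1.1) is at least $\exp(\beta)-o(1)$. Since $X\succeq0$, the right side is at most $\exp\|\sum_kX_k\otimes X_k\|$.

Expand $\sum_kX_k\otimes X_k$ into nine multiples of sums $\sum_kp_kq_k^{\mathsf T}$. The norm of such a sum is at most the geometric mean of the norms of the Gram matrices of $(p_k)$ and $(q_k)$. The Gram norm is $n/(n-1)$ for each of the families $g_k\otimes g_k$, $e\otimes g_k$ and $g_k\otimes e$. It is $n$ for the constant family $e\otimes e$, which occurs only with coefficient $\epsilon^2$ and paired with $g_k\otimes g_k$. Consequently,

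$$\Big\|\sum_kX_k\otimes X_k\Big\|\le\beta^2+O(n^{-1/2}).$$

As $\beta^2<\beta$, (1.1) also fails for the tensor squares when $n$ is large. ∎

*Proof of Corollary 3.5.* Since $a(b-a)\le b^2/4$, Theorem 3.3 gives $b_n^*\ge2\sqrt{v/n}$ for each $v<\pi^2$ and all large $n$.

Conversely, take $\beta=0$ and $\omega=(n-1)\tan(\pi/n)$. Then (A.13) equals $-\cos(\pi/n)^{-n}<-1$. By (A.12), for large $n$,

$$b_n^*\le2\epsilon=2\sqrt{n-1}\,\tan(\pi/n)=\frac{2\pi+o(1)}{\sqrt n}.\qquad∎$$

### A.4 Proof of Theorem 3.8

Here $C,c>0$ depend only on $\Lambda$, and $\varepsilon$ denotes the constant in the hypothesis $H_k\preceq\varepsilon(I+H)$. We use the reduction of Appendix A.1, with $a=\lambda_{\min}(H)/n$.

Summing the hypothesis over $k$ and testing on a bottom eigenvector of $H$ gives $a\le\varepsilon(1+\Lambda)$. We may therefore assume $a\le1/9$. Write $X_k=Y_k-\alpha I$, where $Y_k=H_k/(1-a)$ and $\alpha=a/(1-a)$. Then

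$$0\preceq Y_k\preceq\tfrac98I,\qquad Y_k\preceq C\varepsilon(I+D),\qquad \sum_kY_k=X+n\alpha I,\qquad \alpha\le C\varepsilon,\qquad n\alpha\le C.$$

Define the dual norms $\|z\|_\pm^2=\langle z,(I+D)^{\pm1}z\rangle$. If $z$ lies on level $\ell\in\{0,1\}$ and $\tilde z$ on level $\ell+1$, Cauchy–Schwarz gives

$$|\langle\mathcal Bz,\tilde z\rangle|\le\Big(\sum_{U,\,j\notin U}\|z_U\|_{Y_j}^2\Big)^{1/2}\Big(\sum_{U,\,j\notin U}\|\tilde z_{U\cup j}\|_{Y_j}^2\Big)^{1/2}+\alpha\sqrt{2n}\,\|z\|\|\tilde z\|\le C\sqrt\varepsilon\,\|z\|_+\|\tilde z\|_+. \tag{A.14}$$

On level one we also have $\|\mathcal Rz\|_-\le C\varepsilon\|z\|_+$. In this proof, let $\kappa^2=\int\|w_1\|_+^2$.

**Step 1: control of level two.** Let $\theta(t)=(7-6t)/(1+6t)$. Then $\theta\in[1/7,7]$ and $\theta'=-\frac34(1+\theta)^2$. Put $F=\sum_{\ell\ge2}\theta^\ell\|w_\ell\|^2$.

Using (A.1), we group the terms of $F'$ by edges $(U,U\cup j)$ of the hypercube, where $j\notin U$ and $|U|=\ell$. For such an edge, let $p=Y_j^{1/2}w_U$ and $q=Y_j^{1/2}w_{U\cup j}$. If $\ell\ge2$, the contribution of $Y_j$ is

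$$-2\theta^\ell\langle p+\theta q,p-q\rangle\le\theta^\ell\Big[-\tfrac25\|p\|^2+\tfrac58(1+\theta)^2\|q\|^2\Big].$$

Here we used $2(1-\theta)\langle p,q\rangle\le\frac85\|p\|^2+\frac58(1-\theta)^2\|q\|^2$. If $\ell=1$, only the upper endpoint appears in $F$, and the contribution is

$$-2\theta^2\langle q,p-q\rangle\le\theta\Big[8\|p\|^2+\tfrac58(1+\theta)^2\|q\|^2\Big].$$

Over the edges from level $\ell$ to level $\ell+1$, we have $\sum\|q\|^2\le\frac98(\ell+1)\|w_{\ell+1}\|^2$. Differentiating the weight $\theta^{\ell+1}$ therefore contributes at most $-\frac23\theta^\ell(1+\theta)^2\sum\|q\|^2$.

Since $\frac23>\frac58$, all these terms now have negative coefficients, except for $\|p\|^2$ on level one. In particular, each vertex $U$ on level two retains a term $-c\|w_U\|_{Y_j}^2$ for every $j\in[n]$.

Each vertex has $n$ edges, so the scalar parts $-\alpha I$ contribute at most $Cn\alpha(F+\|w_1\|^2)$ in total. The shift by $\gamma$ contributes $-2\gamma F$. Altogether,

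$$F'+c\|w_2\|_D^2\le CF+C\|w_1\|_+^2.$$

As $F(0)=0$, Grönwall's inequality gives

$$\int\|w_2\|_+^2\le C\kappa^2. \tag{A.15}$$

**Step 2: level zero is almost constant.** Expand in the orthonormal basis $\{e^{i\omega t}:e^{i\omega}=s\}$ of $L^2[0,1]$. Because $w_0(1)=sw_0(0)$, the level-zero equation in (A.2) becomes

$$(i\omega+D)\hat w_0(\omega)=\mathcal B^{\mathsf T}\hat w_1(\omega).$$

Every nonzero frequency satisfies $|\omega|\ge\pi$, and then $(1+x)/|i\omega+x|\le\sqrt2$ for all $x\ge0$. For these frequencies, (A.14) gives $\|\hat w_0(\omega)\|_+\le C\sqrt\varepsilon\,\|\hat w_1(\omega)\|_+$.

Let $m=\int w_0$ if $s=1$, and $m=0$ if $s=-1$. Parseval's identity and the zero-frequency equation yield

$$\int\|w_0-m\|_+^2\le C\varepsilon\kappa^2,\qquad \Big\langle\mathcal Bm,\int w_1\Big\rangle=\|m\|_D^2\ge0. \tag{A.16}$$

**Step 3: level one responds with the opposite sign.** We have $w_1'=-Dw_1-\mathcal Bm+r$, where

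$$r=2\mathcal Rw_1-\mathcal B(w_0-m)+\mathcal B^{\mathsf T}w_2.$$

By (A.14)–(A.16), $\int\|r\|_-^2\le C\varepsilon\kappa^2$. Write

$$w_1(t)=-\varphi_t(D)\mathcal Bm+z(t),\qquad \varphi_t(x)=\int_0^te^{-x\xi}\,d\xi,$$

so that $z'=-Dz+r$ and $z(0)=0$. We have $(\|z\|^2)'+\|z\|_D^2\le\|z\|^2+\|r\|_-^2$, and Grönwall's inequality gives $\int\|z\|_+^2\le C\varepsilon\kappa^2$.

For $x\ge0$ and $t\le1$,

$$\varphi_t(x)\le\frac2{1+x},\qquad \int_0^1\varphi_t(x)\,dt=\frac{x-1+e^{-x}}{x^2}\ge\frac1{2+x}\ge\frac1{2(1+x)},$$

where the first lower bound is equivalent to $e^{-x}\ge(2-x)/(2+x)$.

Let $g=\|\mathcal Bm\|_-$. The upper bound on $\varphi_t$ gives $\kappa\le2g+C\sqrt\varepsilon\,\kappa$, so $\kappa\le4g$ for small $\varepsilon$. The lower bound and (A.16) then give

$$0\le\Big\langle\mathcal Bm,\int w_1\Big\rangle\le-\tfrac12g^2+C\sqrt\varepsilon\,g^2.$$

For small $\varepsilon$ this forces $g=0$, and hence $\kappa=0$. Every critical pair is therefore trivial. ∎

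## B Technical proofs for least squares and coordinate descent

### B.1 Passing to second moments

Let $H_k=\eta W_k$ and $H_k^{(2)}=I-A_k\otimes A_k$. Diagonalizing $H_k$ shows that

$$\Big(1-\frac{\eta L}2\Big)(H_k\otimes I+I\otimes H_k)\preceq H_k^{(2)}\preceq H_k\otimes I+I\otimes H_k. \tag{B.1}$$

The family $A_k\otimes A_k$ has parameters $b_2=\eta L(2-\eta L)$ and $a_2=1-\|\frac1n\sum_kA_k\otimes A_k\|$. The lower bound in (B.1) gives $a_2\ge\eta\mu(2-\eta L)$. Testing on $u\otimes u$, where $u$ is a unit bottom eigenvector of $W$, and using Jensen's inequality gives $1-a_2\ge(1-\eta\mu)^2$. Hence

$$a_2\le2\eta\mu,\qquad na_2(b_2-a_2)\le4n\eta^2\mu(L-\mu). \tag{B.2}$$

If $H_k\preceq\varepsilon(I+H)$ for every $k$, the two sides of (B.1) also give

$$H_k^{(2)}\preceq2\varepsilon\Big(I+\sum_jH_j^{(2)}\Big). \tag{B.3}$$

**Lemma B.1.** *Suppose that every critical pair of sign $+1$ for the family $A_k\otimes A_k$ is trivial. Then $\rho_2^{\rm RR}\le\rho_2^{\rm SGD}$, and the inequality is strict unless the problem is degenerate.*

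*Proof.* For RR, the map $\mathcal M(Y)=\mathbb E[P_1YP_1^{\mathsf T}]$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius on symmetric matrices is an eigenvalue with a nonzero eigenvector $Y\succeq0$. This eigenvalue is at least $\rho_2^{\rm RR}$, because $\mathbb E\|P_T\|_F^2=\operatorname{Tr}\mathcal M^T(I)$.

Suppose that $\rho_2^{\rm RR}\ge\rho_2^{\rm SGD}$. Then $Y$ gives a critical pair of sign $+1$, which is trivial. Thus the two rates are equal, and $A_kYA_k=(1-a_2)Y$ for every $k$.

If $z$ is an eigenvector of $A_k$ with eigenvalue different from $\sqrt{1-a_2}$, this identity gives $z^{\mathsf T}Yz=0$, and so $Yz=0$. Every $A_k$ therefore acts on the range of $Y$ as the same scalar $\sqrt{1-a_2}$. This scalar is at most $\|\bar A\|=1-\eta\mu$, and we showed above that it is at least $1-\eta\mu$. Hence the problem is degenerate. ∎

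### B.2 Proofs of Corollaries 3.6, 3.7 and 3.9

*Corollary 3.6.* Part 1 follows from Theorem 3.3 and (2.1). For part 2, (B.2) gives $na_2(b_2-a_2)\le4v<4\pi^2/3$. By (A.11) and Proposition A.1, the hypothesis of Lemma B.1 holds when $\eta L$ is small. The counterexamples come from Theorem 3.4, with $W_k=(I-A_k)/\eta$ and $L=b/\eta$. ∎

*Corollary 3.7.* Stack the $M_k$ into one matrix $M$. Its rows are independent, so $n\mu=\lambda_{\min}(MM^{\mathsf T})$. This is at most any diagonal entry of $MM^{\mathsf T}$, and hence at most $L$. Thus

$$n\eta^2\mu(L-\mu)\le(\eta L)^2\le1,$$

and Corollary 3.6 applies with $v=1$. A degenerate direction would lie in the ranges of both $W_1$ and $W_2$, which intersect only at zero. ∎

*Corollary 3.9.* In the variable $G^{1/2}x$, minimizing over coordinate $k$ applies $A_k=I-h_kh_k^{\mathsf T}$, where the unit vector $h_k$ is the $k$th column of $G^{1/2}$. This change of variables does not affect either rate. We are in the model of Section 2 with $\eta=L=1$, $H=G$ and $\lambda_{\min}(H)\le1$.

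The hypothesis says that $h_k^{\mathsf T}(I+G)^{-1}h_k\le c$, or equivalently $H_k\preceq c(I+H)$. Take $c=\varepsilon_0(2)/2$. By (B.2) and (B.3), the argument of Appendix A.4 applies to both $(A_k)$ and $(A_k\otimes A_k)$, so all their critical pairs are trivial.

The problem is not degenerate, because $\mu\in(0,1)$ is not an eigenvalue of a projection. The two strict inequalities now follow from (2.1) and Lemma B.1. ∎
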